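# Optimal memory in a crowded and non-stationary Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Minority Game of Marsili, Mulet, Ricci-Tersenghi and Zecchina, in which one of $P$ states of the world is redrawn every $\tau$ rounds. We let the number of agents $N$ tend to infinity with $P\ge2$ and $\tau$ fixed, and take the long-time limit afterwards. For sufficiently dispersed initial scores, and memories longer than an explicit multiple of $N$, we prove that the scores obey a nonlinear Fokker–Planck equation and we compute the volatility exactly. With infinite memory the agents end up doing no better than coin tossing. At one explicit finite memory they do as well as any central planner who cannot see a state before it is played. This optimal memory gets *shorter* when the world changes more slowly, and for large $\tau$ it is asymptotic to $2N\ln\tau/\tau$ rounds.

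---

People who compete for a scarce resource seldom do so under fixed conditions, so they must discount old experience. A single learner should remember for about as long as the past stays relevant, and a slower world then calls for a longer memory. In a crowd, memory has a second effect. It determines how firmly preferences are held, and hence how many individuals react to the same signal at once.

The Minority Game [1] is the standard model of such a crowd. In a fixed world with infinite memory it has been analysed by replica and dynamical methods [2]. Marsili, Mulet, Ricci-Tersenghi and Zecchina [3] added both a finite memory and a changing world. Their simulations showed that the best memory is then finite, and that coordination collapses abruptly when the memory is too short. The later studies of finite memory known to us keep the world fixed [4,5], and Ref. [4] reports that the usual analytical methods fail there. We know of no theory of the changing world, even a heuristic one.

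In this letter we ask how good the best memory is, and what determines it. We answer both questions rigorously when the agents greatly outnumber the states. Selfish agents with the right memory lose nothing, to leading order in $N$, relative to a planner. That memory is proportional to $N$, and it depends on the world only through the fraction of rounds in which a new state appears. Our results require dispersed initial scores. They do not cover a start from zero scores, or the regime of fixed $P/N$ simulated in Ref. [3].

The model is that of Ref. [3]. In round $n=0,1,\dots$ a state $\mu=\mu(n)$ is drawn uniformly from $\{1,\dots,P\}$. Each state has a *table* of independent fair signs $a^\mu_{s,i}$, which gives the action of agent $i$ under her strategy $s=\pm$. She plays $s_i(n)=s$ with probability proportional to $e^{\Gamma U_{s,i}(n)}$. With $A(n)=\sum_j a^{\mu}_{s_j(n),j}$, the scores evolve as
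$$
U_{s,i}(n+1)=\Big(1-\frac\lambda P\Big)U_{s,i}(n)-\frac{a^\mu_{s,i}}P\Big[A(n)-a^\mu_{s_i(n),i}+a^\mu_{s,i}\Big].
$$
After every $\tau$ rounds, a uniformly chosen state receives a fresh table. In terms of $Y_i=P(U_{+,i}-U_{-,i})/2$ and $\xi_i=(a^\mu_{+,i}-a^\mu_{-,i})/2$,
$$
Y_i(n+1)=(1-\lambda/P)Y_i(n)-\xi_iA(n)+\xi_i^2s_i(n). \tag{1}
$$

Throughout, we fix $P\ge2$, $\tau\ge1$, $\Gamma\in(0,\infty]$ and $\ell\ge0$, and we set $\lambda=\ell P/N$. The memory is thus $P/\lambda=N/\ell$ rounds. The initial values $Y_i(0)/N$ are drawn independently from a Lipschitz density $\rho_0$. We measure coordination by the volatility
$$
\sigma^2(t)=\frac1{tN}\sum_{n<tN}A(n)^2 .
$$
Coin tossing gives $\sigma^2/N=1$.

The world enters through the number $K$ of times that a table is played before it is replaced. It has mean $\tau$ and generating function
$$
G(z)=\mathbb E z^K=\sum_{j\ge1}\frac1P\Big(1-\frac1P\Big)^{j-1}\Big(1-\frac{1-z}P\Big)^{j\tau}. \tag{2}
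$$
A fraction $\varphi=[1-G(0)]/\tau$ of the rounds are first plays of a table. Consider any rule, centralized or not, that does not see a table before it is played. Under that rule the values of $A$ at first plays are independent sums of $N$ fair signs. This gives the *planner's bound*
$$
\sigma^2/N\ge\varphi-o(1). \tag{3}
$$

We first describe the dynamics informally. Let $g$, the *gain*, be the density of the $Y_i/N$ at zero. A play with outcome $A$ pushes about $g|A|/2$ agents across zero, so the next play of the same table has outcome $(1-g)A$. Over its lifetime a table therefore delivers $\kappa_K(g)=\sum_{k<K}(1-g)^k$ times its first outcome. Different tables push in independent directions, so the scores diffuse. With $z=1-g$, the resulting drift, diffusion coefficient and volatility are
$$
\begin{aligned}
b(g)&=\frac{\mathbb E[K-\kappa_K]}{2\tau}=\frac12-\frac{1-G(z)}{2\tau g},\\
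D(g)&=\frac{\mathbb E\kappa_K^2}{2\tau}=\frac{1-2G(z)+G(z^2)}{2\tau g^2},\\
\Sigma(g)&=\frac1\tau\,\mathbb E\sum_{k<K}z^{2k}=\frac{1-G(z^2)}{\tau g(2-g)} .
\end{aligned}\tag{4}
$$
These functions are smooth on $[0,2]$, and $D\ge{\rm Prob}(K=1)/2\tau>0$. We extend $b$ and $D$ by constants outside $[0,2]$. In the time $t=n/N$, the density of the $Y_i/N$ should obey
$$
\partial_t\rho=\tfrac12D(g)\,\partial_x^2\rho-\partial_x\big[(b(g)\,{\rm sgn}\,x-\ell x)\rho\big],\qquad g(t)=\rho(t,0). \tag{5}
$$

**Theorem 1.** *Suppose that the solution of (5) started from $\rho_0$ has $g<2$ on $[0,T]$. Then for $0<t\le T$, in probability as $N\to\infty$, the empirical distribution of the $Y_i(\lfloor tN\rfloor)/N$ converges to $\rho(t,\cdot)$, and*
$$
\frac{\sigma^2(t)}N\to\frac1t\int_0^t\Sigma(g(t'))\,dt' .
$$

A stationary solution of (5) has the form $g\exp[(2b|x|-\ell x^2)/D]$. It is normalized when $\ell=\Lambda(g)$, where $\Lambda$ is defined by
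$$
2g\int_0^\infty\exp\frac{2b(g)x-\Lambda(g)x^2}{D(g)}\,dx=1,\qquad\Lambda(0)=0. \tag{6}
$$
Let $g_+$ be the largest number in $[0,2]$ such that $D$ is nonincreasing on $[0,g_+]$.

**Theorem 2.** *We have $g_+>1$, and $\Lambda$ is continuous and strictly increasing on $[0,g_+]$. For each $0\le\ell<\Lambda(g_+)$ there is $c_0=c_0(P,\tau,\ell)>0$ with the following property. If $\sup\rho_0<c_0$, then $g(t)<g_+$ for all $t$, and $g(t)\to g_\infty=\Lambda^{-1}(\ell)$. Hence*
$$
\lim_{t\to\infty}\lim_{N\to\infty}\sigma^2(t)/N=\Sigma(g_\infty). \tag{7}
$$
*For infinite memory ($\ell=0$) this limit is $1$, and $g(t)\sim c_*/\sqrt{D(0)t}$, where*
$$
2c_*\int_0^\infty e^{2c_*x\,b'(0)/D(0)-x^2/2}\,dx=1 .
$$

Write $\Phi$ for the standard normal distribution function.

**Theorem 3.** *In the setting of Theorem 2, the limit (7) equals the planner's bound $\varphi$ at $\ell^*=\Lambda(1)$ and exceeds it at every other $\ell$. The optimal memory is*
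$$
\frac P{\lambda^*}=\frac{2\varphi\,y}{(1-\varphi)^2}\,N,\qquad\text{where}\quad 2\sqrt{\pi y}\,e^y\,\Phi(\sqrt{2y})=\frac{1-\varphi}\varphi . \tag{8}
$$
*It is strictly decreasing in $\tau$. As $\tau\to\infty$ it is asymptotic to $2N\ln\tau/\tau$, and $\Lambda(g_+)/\ell^*\to4$. If $\ell/\ell^*\in(0,4)$ is held fixed in this limit, then $g_\infty\to\sqrt{\ell/\ell^*}$ and $\Sigma(g_\infty)\sim\varphi/[g_\infty(2-g_\infty)]$.*

For $\varphi=1/2$, $1/10$ and $1/100$, Eq. (8) gives memories of about $0.51N$, $0.25N$ and $0.058N$ rounds.

Some ingredients have precedents. For a fixed world with infinite memory, Wong and co-workers [6] found that the spread of the initial scores sets the size of the collective step, and that too large a step causes oscillations. Our factor $1-g$ is the same mechanism, but here the spread is generated by the dynamics. A Fokker–Planck equation for market entry games was obtained in Ref. [7] by assuming molecular chaos, and mean-field limits for diffusions interacting through a boundary were proved in Ref. [8]. The difficulty in our case is that the game is driven by the roughly $\sqrt N$ agents nearest to indifference. To control them we adapt the heat-kernel method for moderately interacting particles [9]. We also use the observation of Klartag and Sodin [10] that generic weights improve the Berry–Esseen rate.

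We begin the proofs by making (5) precise. Let $p_v$ be the centred Gaussian density of variance $v$, and put $\varrho(t,x)=e^{-\ell t}\rho(t,e^{-\ell t}x)$. Then $g=e^{\ell t}\varrho(t,0)$, and (5) means
$$
\begin{aligned}
\varrho(t)&=p_{S(t)}*\rho_0-\int_0^te^{\ell t'}b(g(t'))\;p'_{S(t)-S(t')}*\big({\rm sgn}\cdot\varrho(t')\big)\,dt',\\
S(t)&=\int_0^te^{2\ell t'}D(g(t'))\,dt' .
\end{aligned}\tag{9}
$$
With $S$ as the time variable, this is a Volterra system for $(\varrho,t)$. Its coefficients are bounded and locally Lipschitz, and its kernel satisfies $\|p_v'\|_1=O(v^{-1/2})$. Picard iteration and Gronwall's lemma give a unique bounded continuous solution on every finite time interval. This solution vanishes as $|x|\to\infty$, locally uniformly in $t$, and it is Hölder continuous for $t>0$. It is the density of a Brownian motion with bounded drift, so it is positive for $t>0$.

*Proof of Theorem 1.* Fix $\bar g$ with $\max_{[0,T]}g<\bar g<2$, and set
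$$
L=\lceil\ln^2N\rceil,\qquad m=\lceil N^{1/4}\rceil,\qquad\eta^2=m/(NL).
$$
The symbol $\tilde O$ hides constants and powers of $L$. An event is *overwhelming* if its complement has probability $O(N^{-k})$ for every $k$. Polynomially many such events may be intersected.

Number the tables in the order of their first plays. Table $r$ has entries $\xi^r_i$, is first played in round $n_r$, and is played $K_r$ times in all. The *schedule*, meaning the sequence of played and redrawn states, is independent of the entries. With probability tending to one, it has the following properties up to round $(T+1)N$.

(i) No table survives more than $L$ rounds. This holds because lifetimes have geometric tails.

(ii) Any $m$ consecutive rounds contain at least $cm$ plays of tables with $K_r=1$. Indeed, each new table has a fixed positive probability, given the past, of being played once and removed at the next redrawing.

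(iii) $N^{-1}\sum_{n_r<tN}h(K_r)\to(t/\tau)\,\mathbb Eh(K)$, for $h(K)=K^6$ and for $h(K)=1_{K=k}$ with $k\ge1$. This is the ergodic theorem.

The choice rule can be written $s_i(n)={\rm sgn}[Y_i(n)+\zeta_i(n)]$, with independent logistic noises $\zeta$ that vanish if $\Gamma=\infty$. Let $\mathcal F_0$ contain the schedule, the noises, any tie-breaking coins and the initial scores. We condition on (i)–(iii) and on three overwhelming events in $\mathcal F_0$:

- All $|\zeta_i(n)|\le L$.
- The empirical distribution function of the $Y_i(0)/N$ is within $\tilde O(N^{-1/2})$ of that of $\rho_0$.
- Every interval $J\subset[-N^{-1/3},N^{-1/3}]$ contains a fraction $\rho_0(0)|J|+\tilde O(N^{-2/3})$ of the $Y_i(0)/N$. This follows from Bernstein's inequality and the Lipschitz property.

Let $\mathcal F_r$ be generated by $\mathcal F_0$ and tables $1,\dots,r$. The scores and choices in round $n_r$ are $\mathcal F_{r-1}$-measurable. Given $\mathcal F_{r-1}$, the outcome $A_r=A(n_r)$ is therefore a sum of $N$ fair signs. So the $A_r$ are independent, and $|A_r|\le L\sqrt N$ is overwhelming.

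Put $\theta_n=(1-\ell/N)^{-n}$ and $X_i(n)=\theta_nY_i(n)/N$. Then (1) becomes
$$
X_i(n+1)=X_i(n)+\frac{\theta_{n+1}}N\big[-\xi_iA(n)+\xi_i^2s_i(n)\big]. \tag{10}
$$
Let $\nu_r$ be the empirical measure of the $X_i(n_r)$. Let $w_r=N^{-1}\sum\theta_{n+1}A(n)$, where the sum runs over the plays of table $r$.

For $r>m$, let $R_r$ be the set of tables whose plays all lie in $[n_{r-m},n_r)$. Define the empirical gain by
$$
\hat g_r=\theta_{n_r}\,(p_{v_r}*\nu_{r-m})(0),\qquad v_r=\tfrac12\sum_{q\in R_r}w_q^2 .
$$
If $r\le m$, or in the negligible case $v_r=0$, put $\hat g_r=\rho_0(0)$. Let $r^*$ be the first $r$ for which
$$
n_r>TN,\qquad\text{or}\qquad\hat g_r>\bar g,\qquad\text{or}\qquad\|p_{\eta^2}*\nu_r\|_\infty>L .
$$
Both $\hat g_r$ and the event $\{r<r^*\}$ are $\mathcal F_{r-1}$-measurable.

We shall use the elementary bound
$$
|p^{(j)}_{\varsigma^2}(x+x')|\le C\varsigma^{-j}p_{4\varsigma^2}(x)\qquad(|x'|\le\varsigma,\ j\le4). \tag{11}
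$$
It has two consequences for $r<r^*$. An interval of length $l\ge\eta$ has $\nu_r$-mass $\tilde O(l)$. Moving every agent by $\tilde O(N^{-1/2})$ changes $p_v*\nu_r$ by $\tilde O(N^{-1/8})$, for any $v\ge\eta^2$.

The first step is to justify the factor $1-g$.

**Lemma 1.** *With overwhelming probability, whenever a round $n<n_{r^*}$ is the $(k+1)$-th play of table $r$,*
$$
A(n)=(1-\hat g_r)^kA_r+\tilde O(N^{3/8}). \tag{12}
$$

*Proof.* The agents interact only through $A$, so we take a union bound over its recent values. Fix $r>m$ and a play $n>n_r$ of table $r$. Condition on $\mathcal F_{r-m-1}$, with $r-m<r^*$.

A *trial sequence* is a list of integers $a_j$, for $n_{r-m}\le j<n$, with $|a_j|\le2L\sqrt N$. By (i) there are at most $e^{mL^2}$ of them. For each one, define $w_q$, $v_r$ and $\hat g_r$ with $a_j$ in place of $A(j)$. Then $|w_q|\le CL^2/\sqrt N$ and $v_r=\tilde O(\eta^2)$.

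Define trial scores $\hat X_i$ by running (10) from $X_i(n_{r-m})$, with $a_j$ in place of $A(j)$ and without the term $\xi_i^2s_i$. They are independent over $i$. For $j\in\{n_r,n\}$ we can write
$$
\hat X_i(j)=x_i-B_i+Z_i(j),\qquad B_i=\sum_{q\in R_r}\xi_i^qw_q .
$$
Here $x_i=X_i(n_{r-m})+\tilde O(N^{-1/2})$ includes the tables older than $r-m$, and is fixed by the conditioning. The term $Z_i(j)=\tilde O(N^{-1/2})$ collects the tables that have a play at or after $n_r$. The triple $(\xi^r_i,Z_i(n_r),Z_i(n))$ is independent of $B_i$, and its law does not depend on $i$.

The variable $B_i$ has variance $v_r$ and characteristic function $\chi(\omega)=\prod_{q\in R_r}\cos^2(\omega w_q/2)$. Put $\omega_0=\sqrt N/L^3$ and $\omega_1=N^{5/8}$. Call a sequence *admissible* if
$$
v_r\ge\eta^2\qquad\text{and}\qquad\int_{\omega_0}^{\omega_1}\chi(\omega)\,d\omega\le1/N .
$$

The true outcomes satisfy both conditions with overwhelming probability. By (ii), at least $cm$ of the true $w_q$ are the independent variables $\theta_{n_q+1}A_q/N$. Each of these exceeds $N^{-1/2}/2$ in modulus with probability at least $1/2$, which gives the first condition. For each of them, and for $\omega\in[\omega_0,\omega_1]$,
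$$
\mathbb E\cos^2(\omega w_q/2)=\tfrac12\big[1+\cos^N(\omega\theta_{n_q+1}/N)\big]\le1-cL^{-6}.
$$
Markov's inequality then gives the second condition.

Fix an admissible trial sequence. For $|\omega|\le\omega_0$ we have $|\omega w_q|\le1$, so
$$
|\chi(\omega)-e^{-v_r\omega^2/2}|\le C\omega^4e^{-v_r\omega^2/2}\sum_qw_q^4 .
$$
Esseen's inequality [11], with cutoff $\omega_1$, gives
$$
\sup_x\big|{\rm Prob}(B_i\le x)-\Phi(x/\sqrt{v_r})\big|\le C\Big(\frac{\max_qw_q^2}{v_r}+\frac1N+\frac1{\omega_1\sqrt{v_r}}\Big)=\tilde O(N^{-1/4}).
$$

Let $H(x)=N^{-1}\sum_i{\rm Prob}(x_i-B_i\le x)$, and take $x=\tilde O(N^{-1/2})$. We apply the last bound to the agents with $|x_i|\le L\sqrt{v_r}$, who form a fraction $\tilde O(N^{-3/8})$. For the other agents, Hoeffding's inequality makes the error of the Gaussian approximation negligible. Thus $H$ is within $\tilde O(N^{-5/8})$ of its Gaussian version. By (11), the derivative of that version is $\hat g_r/\theta_{n_r}+\tilde O(N^{-1/8})$. Hence
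$$
H(x)=H(0)+\hat g_rx/\theta_{n_r}+\tilde O(N^{-5/8}),\qquad\hat g_r=\tilde O(1). \tag{13}
$$

For $r\le m$ we start the trial scores in round $0$ and impose no admissibility condition. Then (13) follows from our assumption on the initial scores, because $B_i=\tilde O(N^{-3/8})$ is overwhelming.

Now consider $Q=\sum_i\xi_i^r[{\rm sgn}\hat X_i(n)-{\rm sgn}\hat X_i(n_r)]$. Averaging first over the $B_i$ and using (13), we get
$$
\mathbb EQ=\frac{2N\hat g_r}{\theta_{n_r}}\,\mathbb E\big[\xi_1^r\big(Z_1(n)-Z_1(n_r)\big)\big]+\tilde O(N^{3/8})=-\hat g_r{\sum_j}'a_j+\tilde O(N^{3/8}).
$$
The primed sum runs over the plays of table $r$ before $n$.

By (13), the expected number of nonzero terms in $Q$ is $\tilde O(\sqrt N)$. Bernstein's inequality therefore gives $Q-\mathbb EQ=\tilde O(N^{1/4}m^{1/2})=\tilde O(N^{3/8})$, except with probability $e^{-mL^3}$. In the same way, only $\tilde O(N^{3/8})$ agents have $|\hat X_i(j)|\le mL^2/N$ for $j=n_r$ or $j=n$. These statements thus hold for all admissible sequences at once.

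Suppose that $|A(j)|\le2L\sqrt N$ for all $j<n$, and take the true outcomes as the trial sequence. Then $|X_i-\hat X_i|\le CmL/N$, so $s_i={\rm sgn}\hat X_i$ for all agents except those just counted. Since $A(n)-A_r=\sum_i\xi_i^r[s_i(n)-s_i(n_r)]$, we obtain
$$
A(n)=A_r-\hat g_r{\sum_j}'A(j)+\tilde O(N^{3/8}).
$$
For $r<r^*$ we have $|1-\hat g_r|\le1$ and $K_r\le L$, so this recursion yields (12). In particular $|A(n)|\le2L\sqrt N$, and induction on $n$ completes the proof. ∎

The second step is a discrete version of (9). For $r<r^*$ put
$$
\kappa_r=\kappa_{K_r}(\hat g_r),\qquad\Delta_r=\frac{\theta_{n_r}^2\kappa_r^2}{2N},\qquad c_r=\frac{\theta_{n_r}(K_r-\kappa_r)}{2N},\qquad S_r=\sum_{q\le r}\Delta_q .
$$
These are $\mathcal F_{r-1}$-measurable. Since $\min(1,2-\bar g)\le\kappa_r\le K_r$, we have $\Delta_r\ge c/N$ and, by (iii), $S_r\le C$.

**Lemma 2.** *With overwhelming probability, uniformly in $r\le r^*$, $v\in[\eta^2,1]$ and $x\in\mathbb R$,*
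$$
p_v*\nu_r=p_{v+S_{r-1}}*\rho_0-\sum_{q<r}c_q\,p'_{v+S_{r-1}-S_q}*({\rm sgn}\cdot\nu_q)+\tilde O(N^{-1/8}). \tag{14}
$$

*Proof.* Fix $x$ and a number $S\le C$. Put $\varsigma_q^2=S-S_q$ and $f_q(y)=p_{\varsigma_q^2}(x-y)$. We use these only while $q<r^*$ and $\varsigma_q\ge\eta$, which is a predictable condition. Because $\Delta_q\ge c/N$,
$$
N^{-1}\sum_q\varsigma_q^{-j}=\tilde O(\eta^{2-j})\qquad(j=2,3,4). \tag{15}
$$

Let $\langle\cdot\rangle$ denote the average over agents. Derivatives of $f=f_q$ are evaluated at $X_i(n_q)$, and $\varsigma=\varsigma_q$. By (11), $\langle|f^{(j)}|\rangle=\tilde O(\varsigma^{-j})$ and $\langle(f^{(j)})^2\rangle=\tilde O(\varsigma^{-2j-1})$. Hoeffding's inequality, conditionally on $\mathcal F_{q-1}$, shows that the following bounds are overwhelming for all $q'<q$:
$$
\begin{aligned}
\langle f'\xi^q\rangle&=\tilde O(N^{-1/2}\varsigma^{-3/2}),\\
\langle f''\xi^q\xi^{q'}\rangle,\ \ \big\langle f''[(\xi^q)^2-\tfrac12]\big\rangle&=\tilde O(N^{-1/2}\varsigma^{-5/2}).
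\end{aligned}\tag{16}
$$

The lifetimes of the tables overlap, so we regroup the increments (10) by table. Let $V_i^q$ be $X_i(0)$ plus all the increments due to tables $1,\dots,q$. For $q<r^*-L$, Lemma 1 covers all the rounds involved, and
$$
\delta_i:=V_i^q-V_i^{q-1}=-\xi_i^qw_q+(\xi_i^q)^2d_i,\qquad w_q=\frac{\theta_{n_q}\kappa_qA_q}N+\tilde O(N^{-5/8}),
$$
with $d_i=\tilde O(1/N)$. Apart from a fraction $\tilde O(\eta)$ of the agents, who lie near zero, the choice $s_i$ equals ${\rm sgn}X_i(n_q)$ at every play of table $q$. For all those other agents, $d_i=\theta_{n_q}K_qs_i(n_q)/N+\tilde O(N^{-2})$.

The difference $e_i=V_i^{q-1}-X_i(n_q)$ consists of at most $L$ increments due to earlier tables. Up to $\tilde O(1/N)$, it is a sum of at most $L$ entries $\xi_i^{q'}$ with $q'<q$, with coefficients $\tilde O(N^{-1/2})$ that do not depend on $i$.

Taylor expansion about $X_i(n_q)$, together with the heat equation for $p_v$, gives
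$$
\langle f_q(V^q)\rangle-\langle f_{q-1}(V^{q-1})\rangle=\langle f'\delta\rangle+\big\langle f''\,(\delta e+\tfrac12\delta^2-\tfrac12\Delta_q)\big\rangle+\tilde O(N^{-3/2}\varsigma^{-3}).
$$
Insert the expressions for $\delta$ and $e$, and use (16). The right side becomes $J_q+\tilde O(N^{-3/2}\varsigma^{-3}+N^{-9/8}\varsigma^{-2})$, where, with $s=s(n_q)$,
$$
J_q=\frac{\theta_{n_q}}N\Big[K_q\langle f'(\xi^q)^2s\rangle-\kappa_qA_q\langle f'\xi^q\rangle\Big]+\frac{\Delta_q}2\Big(\frac{A_q^2}N-1\Big)\langle f''\rangle .
$$
The agents near zero contribute $\tilde O(N^{-1}\eta\varsigma^{-2})$, which is within this error. By (15) the errors sum to $\tilde O(N^{-1/8})$.

The variable $J_q$ is $\mathcal F_q$-measurable. Since $\mathbb E[A_q\xi_i^q\mid\mathcal F_{q-1}]=s_i/2$, its conditional mean is $c_q\langle f's\rangle$. Here $s_i$ may be replaced by ${\rm sgn}X_i(n_q)$ within the same error.

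Conditionally on $\mathcal F_{q-1}$, both $A_q$ and $\langle f'\xi^q\rangle$ are subgaussian. So $J_q$ is subexponential, with scale $\tilde O(N^{-1}\varsigma_q^{-2})$. By (15) the squared scales sum to $\tilde O(N^{-1/4})$. The martingale Bernstein inequality then bounds all partial sums of $J_q-\mathbb E[J_q\mid\mathcal F_{q-1}]$ by $\tilde O(N^{-1/8})$, with overwhelming probability.

Summing over $q\le r'<r^*-L$, we obtain
$$
\langle f_{r'}(V^{r'})\rangle=p_S*\nu_1(x)-\sum_{q\le r'}c_q\,p'_{S-S_q}*({\rm sgn}\cdot\nu_q)(x)+\tilde O(N^{-1/8}).
$$
All terms are Lipschitz in $(S,x)$ with constants polynomial in $N$. They are negligible unless $x$ is within $N^2$ of some $X_i(0)$. A union bound over a grid of polynomial size therefore makes the estimate uniform in $(S,x)$.

Take $S=v+S_{r-1}$ and $r'=\max(r-L-1,0)$. Then $V^{r'}_i-X_i(n_r)=\tilde O(N^{-1/2})$ and $S_{r-1}-S_{r'}=\tilde O(1/N)$. By (11), the left side is $p_v*\nu_r(x)+\tilde O(N^{-1/8})$. The omitted terms $r'<q<r$ contribute less than this error. Finally, replacing $\nu_1$ by $\rho_0$ costs $\tilde O(N^{-1/2}/\eta)=\tilde O(N^{-1/8})$. ∎

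It remains to pass to the limit in (14). Put $u_r=\|p_{\eta^2}*\nu_r\|_\infty$. By (11), the $q$-th term of the sum is at most
$$
CN^{-1}K_q\,\big[(r-q)/N\big]^{-1/2}u_q .
$$
Hölder's inequality with exponents $6,\frac32,6$, together with (iii), gives $u_r^6\le C+CN^{-1}\sum_{q<r}u_q^6$. Hence $u_r\le C$ for all $r\le r^*$.

The same inequality shows that the terms with $r-q\le\varepsilon N$ contribute $O(\varepsilon^{1/6})$. The remaining terms have variance at least $c\varepsilon$, so they are smooth in $x$ and $v$. Also $|S_r-S_{r'}|\le C(|r-r'|/N)^{2/3}$. It follows that $p_v*\nu_r(x)$ is equicontinuous in $(n_r/N,v,x)$, up to an error that vanishes as $N\to\infty$.

Take any sequence of realizations on which all the estimates above hold. By the Arzelà–Ascoli theorem there are a subsequence, a time $t^*$ and a bounded continuous function $\varrho$ such that $n_{r^*}/N\to t^*$ and
$$
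p_v*\nu_r(x)\to\varrho(t,x)\qquad\text{whenever } r\le r^*,\quad n_r/N\to t,\quad\eta^2\le v\to0 .
$$
Thus $\nu_r\to\varrho(t,x)dx$ vaguely, and $\hat g_r\to e^{\ell t}\varrho(t,0)$. By (iii), sums of the $\Delta_q$ and of the $c_q$ converge to integrals of $e^{2\ell t}D$ and $e^{\ell t}b$. So (14) becomes (9) on $[0,t^*]$, and $\varrho$ is its unique solution.

In particular $\hat g_{r^*}\to g(t^*)<\bar g$, while $u_{r^*}\le C<L$. For large $N$ the stopping must therefore be due to $n_{r^*}>TN$. This proves the convergence of the scores.

For the volatility, Lemma 1 gives
$$
\frac1{N^2}\sum_{n<tN}A(n)^2=\frac1N\sum_{n_r<tN}\frac{A_r^2}N\sum_{k<K_r}(1-\hat g_r)^{2k}+o(1).
$$
Replacing $A_r^2/N$ by $1$ changes this by a martingale, stopped at $r^*$, of variance $\tilde O(1/N)$. By (iii), what remains tends to $\int_0^t\Sigma(g)\,dt'$. ∎

*Proof of Theorem 2.* Every $\kappa_K$ is nonnegative and nonincreasing on $[0,1]$, and $D'(1)=-{\rm Prob}(K\ge2)/\tau<0$. Hence $g_+>1$.

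Since $P\ge2$, Eq. (2) shows that $G$ is increasing and convex on $[-1,1]$. By convexity, $b$ is nondecreasing on $[0,2]$, and $b(0)=0$. The function $2\tau g^2D=\mathbb E(1-z^K)^2$ is strictly increasing in $g$ on $[0,1]$. It is also strictly increasing on $[1,2]$, where both $-G(z)$ and $G(z^2)$ increase with $g$.

For a triple $(h,\beta,\gamma)$ define
$$
R(x)=he^{2\beta x-\gamma x^2},\qquad M(h,\beta,\gamma)=\int_0^\infty R(x)\,dx .
$$
Put $\beta_h=b(h)/D(h)$ and $\gamma_h=\ell/D(h)$. Then
$$
M(h,\beta_h,\gamma_h)=h\sqrt{D(h)}\int_0^\infty e^{2x\,b(h)/\sqrt{D(h)}-\ell x^2}dx .
$$
For $\ell>0$ this increases strictly from $0$ as $h$ runs over $[0,g_+]$, and it decreases strictly in $\ell$. The claims about $\Lambda$ follow. This mass is below $1/2$ for $h<g_\infty$ and above $1/2$ for $g_\infty<h\le g_+$.

Convergence will follow from a comparison principle, in which densities are compared at equal mass rather than at equal position. The idea is that of the von Mises transformation in boundary-layer theory.

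Replace $\rho$ by its even part, which solves (5) with the same $g$. Put $F(t,x)=\int_0^x\rho\in[0,\frac12)$. In the variables $S$ and $e^{\ell t}x$, the function $F$ solves a heat equation on the half-line, with a Hölder source and zero boundary value. Schauder estimates make it classical up to $x=0$ for $t>0$, and $\rho$ is classical for $x>0$. Thus
$$
F_t=\tfrac12D\rho_x-(b-\ell x)\rho,\qquad\rho_x(t,0^+)=2\beta_g\,g. \tag{17}
$$

To a triple $(h,\beta,\gamma)$ we attach the profile $\Psi$ defined by $\Psi(\int_0^xR)=R(x)$, with $\Psi=0$ beyond $M$. It satisfies
$$
\Psi(0)=h,\qquad\Psi'(0)=2\beta,\qquad\Psi\Psi''=-2\gamma .
$$
Let the triple vary smoothly in time, with $0<h\le g_+$. We claim the following.

(a) Suppose that $M>\frac12$, that $\beta<\beta_h$, and that $\partial_t\ln\Psi>\ell-\gamma D(h)$ on $[0,\frac12]$. Then the inequality $\rho<\Psi(F)$ for all $x\ge0$ persists in time.

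(b) Suppose that $M<\frac12$ is constant, that $\beta>\beta_h$, and that $\partial_t\ln\Psi<\ell-\gamma D(h)$ on $[0,M)$. If $g\le g_+$ throughout, then the inequality $\rho>\Psi(F)$ persists.

To prove both claims, consider the first time at which $W=\rho-\Psi(F)$ vanishes somewhere. This happens at a finite $x$: in (a) because $\rho\to0$ at infinity, and in (b) because $W=\rho>0$ for large $x$.

If the zero is at $x=0$, then $g=h$, and (17) gives $W_x=2h(\beta_h-\beta)$. This has the wrong sign for a boundary maximum in (a), or for a boundary minimum in (b).

If the zero is at $x>0$, then (17) and $\Psi\Psi''=-2\gamma$ give, at that point,
$$
W_t=\tfrac12DW_{xx}-(b-\ell x)W_x+\big[\ell-\gamma D(g)-\partial_t\ln\Psi\big]\Psi .
$$
In (a) we have $g\le h$, so $D(g)\ge D(h)$ and $W_t<0$. In (b) we have $h\le g\le g_+$, so $D(g)\le D(h)$ and $W_t>0$. Both are impossible at a first contact. This proves (a) and (b).

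For the upper bound, let $c_0$ be the minimum over $[0,\frac12]$ of the profile of $(g_+,\beta_{g_+},\gamma_{g_+})$. It is positive because this triple has mass above $1/2$. Fix a small $\varepsilon>0$ and use the triples
$$
(h,\ \beta_h-\delta,\ \gamma_h+\delta),\qquad g_\infty+\varepsilon\le h\le g_+ .
$$
For small $\delta>0$ they all have $M>\frac12$, and the profile with $h=g_+$ exceeds $\sup\rho_0$ on $[0,\frac12]$. For these triples $\ell-\gamma D(h)=-\delta D(h)$, and $\partial_h\ln\Psi$ is bounded on $[0,\frac12]$. So (a) applies if we lower $h$ slowly from $g_+$ to $g_\infty+\varepsilon$ and then hold it there. Hence $g(t)<g_+$ for all $t$, and $\limsup g\le g_\infty$.

For the lower bound, let $\ell>0$ and $0<h\le g_\infty-\varepsilon$. Take $\beta=\beta_h+\delta h$, and choose $\gamma$ so that $M=\frac12-\delta$. For small $\delta$, compactness gives $M(h,\beta,\gamma_h)<\frac12-\delta$ on the whole range of $h$. Hence $\gamma<\gamma_h$, that is, $\ell-\gamma D(h)>0$.

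As $h\to0$ we have $\beta=O(h)$ and $\gamma\ge ch^2$, so $\sup\Psi=he^{\beta^2/\gamma}=O(h)$. Since $\rho(1,\cdot)$ is positive, $\rho>\Psi(F)$ holds at $t=1$ for some small $h=h_0$. Moreover,
$$
\Psi(u)=\bar M\sqrt{2\gamma}\;I\big((M-u)/\bar M\big),\qquad\bar M=\int_{\mathbb R}R,\qquad I=\Phi'\circ\Phi^{-1}.
$$
The function $yI'(y)/I(y)$ is bounded on $(0,y_0]$ for every $y_0<1$. So $\partial_h\ln\Psi$ is bounded for $u\in[0,M)$ and $h_0\le h\le g_\infty-\varepsilon$. Therefore (b) applies if we raise $h$ slowly to $g_\infty-\varepsilon$. This proves $g(t)\to g_\infty$, and Theorem 1 gives (7).

Finally let $\ell=0$. The last upper profile is concave and hence at most $\varepsilon+\beta_\varepsilon$, so $\sup_x\rho\to0$. Put $k_*=b'(0)/D(0)$ and consider the triples
$$
(ca,\ kca,\ a^2/2),\qquad a=[d\,(t+t_0)]^{-1/2}.
$$
Their mass $c\int_0^\infty e^{2kcx-x^2/2}dx$ is constant in time. Their profile is proportional to $a$, so $\partial_t\ln\Psi=-\gamma d$.

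Take $c>c_*$ and $d<D(0)$, with $k$ just below $k_*$. These triples satisfy (a) once $a$ is small, and they can be started above $\rho$ at a late time. The opposite choices satisfy (b), and can be started below $\rho$ at $t=1$ by taking $t_0$ large. Letting $c\to c_*$ and $d\to D(0)$ gives the stated decay of $g$. ∎

*Proof of Theorem 3.* We have $\tau\Sigma(g)=\sum_{k\ge0}{\rm Prob}(K>k)(1-g)^{2k}$. So $\Sigma$ has its unique minimum at $g=1$, where $\Sigma=\varphi$. Completing the square in (6) gives
$$
\Lambda=\frac{b^2}{Dy},\qquad2\sqrt{\pi y}\,e^y\,\Phi(\sqrt{2y})=\frac b{gD}. \tag{18}
$$
Since $b(1)=(1-\varphi)/2$ and $D(1)=\varphi/2$, this is (8).

For the monotonicity, let $m_1$ and $m_2$ be the first two moments of the probability density
$$
2\exp\big\{2[(1-\varphi)x-\ell^*x^2]/\varphi\big\},\qquad x>0 .
$$
Integrating its derivative gives $2\ell^*m_1=1$. Differentiating its normalization with respect to $\varphi$ gives
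$$
\varphi\,m_2\frac{d\ell^*}{d\varphi}=\ell^*m_2-m_1=\ell^*(m_2-2m_1^2).
$$
A strictly log-concave density on $(0,\infty)$ has strictly decreasing mean residual life, so $m_2<2m_1^2$. The memory $N/\ell^*$ therefore increases with $\varphi$. By (2), $1-G(0)$ is a strictly concave function of $\tau$ that vanishes at $\tau=0$. Hence $\varphi$, and with it the optimal memory, is strictly decreasing in $\tau$.

As $\tau\to\infty$, both $G$ and $G'$ tend to zero uniformly on compact subsets of $(-1,1)$. On compact subsets of $0<g<2$, Eq. (4) then gives
$$
b\to\tfrac12,\qquad2\tau D\to g^{-2}\ \text{ in }C^1,\qquad\tau\Sigma\to\frac1{g(2-g)} .
$$
In particular $g_+\to2$. In (18) we get $y\sim\ln\tau$, so
$$
\Lambda(g)\sim\frac1{4D\ln\tau}\sim\frac{\tau g^2}{2\ln\tau}. \tag{19}
$$
The first equivalence holds uniformly on $[1,2]$, where $1-G(0)\le2\tau g^2D\le2$. Hence $\max_{[0,2]}\Lambda\le(4+o(1))\ell^*$. Together with (19) and the monotonicity of $\Lambda$ on $[0,g_+]$, this proves the remaining claims. ∎

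The last computation also shows how the coordinated states end. At $g=2$ we have $2\tau g^2D\to2$ instead of $1$, so $\Lambda(2)\sim2\ell^*$. For large $\tau$, the branch of stationary solutions therefore turns back at $\ell\sim4\ell^*$, and beyond that point none with $g\le2$ exists. In this sense the range of Theorem 2 is asymptotically complete. The fold is a natural counterpart of the abrupt transition seen in Ref. [3], but we have not proved what the game does beyond it.

In conclusion, we have solved the non-stationary game of Ref. [3] for $N\to\infty$ at fixed $P$ and $\tau$, with dispersed initial scores and memory longer than $N/\Lambda(g_+)$. In this regime every table is replaced long before it is forgotten, and the role of forgetting is to keep some agents undecided. Without it their density decays as $t^{-1/2}$ and coordination disappears. At the optimal memory there are just enough of them to cancel a new imbalance after a single play, which achieves the planner's bound. A slower world shakes the scores less and leaves fewer agents undecided, so it has to be met with a shorter memory.

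---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000); M. Marsili and D. Challet, cond-mat/0102257; A.C.C. Coolen and J.A.F. Heimel, cond-mat/0107600.

[3] M. Marsili, R. Mulet, F. Ricci-Tersenghi and R. Zecchina, *Learning to coordinate in a complex and non-stationary world*, cond-mat/0105345.

[4] D. Challet, A. De Martino, M. Marsili and I. Pérez Castillo, *Minority games with finite score memory*, cond-mat/0407595.

[5] G. Mosetti, D. Challet and Y.-C. Zhang, *Minority Games with heterogeneous timescales*, physics/0509078.

[6] K.Y.M. Wong, S.W. Lim and Z. Gao, cond-mat/0501333; H.M. Yang, Y.S. Ting and K.Y.M. Wong, physics/0609230 and arXiv:0706.3122.

[7] E. Bou Dagher, M. Perepelitsa and E. Zatorska, arXiv:2603.06514.

[8] G. Baker, B. Hambly and P. Jettkant, arXiv:2503.08837.

[9] K. Oelschläger, Z. Wahrsch. Verw. Gebiete **69**, 279 (1985); F. Flandoli, M. Leimbach and C. Olivera, J. Math. Anal. Appl. **473**, 27 (2019).

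[10] B. Klartag and S. Sodin, Theory Probab. Appl. **56**, 403 (2012).

[11] If a centred variable $B$ has characteristic function $\chi$, then for all $v,\omega_1>0$,
$$
\sup_x\big|{\rm Prob}(B\le x)-\Phi(x/\sqrt v)\big|\le\frac1\pi\int_{-\omega_1}^{\omega_1}\frac{|\chi(\omega)-e^{-v\omega^2/2}|}{|\omega|}\,d\omega+\frac{24}{\pi\omega_1\sqrt{2\pi v}} .
$$
See W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XVI.3.
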